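# A Short Analysis of Smoothed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jiang, Lu and Yang (2021) proved that their algorithm SAder has $O(\sqrt{T(1+P_T)})$ dynamic regret with switching cost, where $P_T$ is the path-length of the comparators. We give a shorter proof for the same algorithm and parameters, with a smaller leading constant. Earlier proofs bound the regret of Hedge and then, by a separate argument, the drift of its weights. We never estimate this drift. The movement it causes is linear along a direction chosen in hindsight, so it can be placed in the exponent. The one application of Hoeffding's lemma needed for the regret then pays for the movement too. The same inequality handles the lookahead version of SAder. We also give short proofs of the three competitive ratios and the lower bound in that paper.

## 1. Introduction

In smoothed online learning, a learner chooses points $x_1,\dots,x_T$ in a set $\mathcal X\subseteq\mathbb R^d$. In round $t$ it pays a hitting cost $f_t(x_t)$, and a switching cost for moving from $x_{t-1}$ to $x_t$. It has *lookahead* if it sees $f_t$ before choosing $x_t$.

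The learner is compared with a sequence $u_0,\dots,u_T\in\mathcal X$ in one of two ways. The *competitive ratio* bounds the quotient of the two total costs. The *dynamic regret with switching cost* is their difference, which for the Euclidean switching cost equals $\mathcal R_T-P_T$, where

$$
\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|-f_t(u_t)\big),\qquad P_T=\sum_{t=1}^T\|u_t-u_{t-1}\|.
$$

Zhang et al. (2021) prove six theorems about these metrics. We take as the main one their Theorem 4, which gives the optimal bound $\mathcal R_T=O(\sqrt{T(1+P_T)})$ for Smoothed Ader (SAder). This algorithm averages several copies of online gradient descent (OGD) with Hedge weights $w_t$.

The difficulty is that the average moves whenever the weights change. Their proof bounds this movement by a multiple of $\|w_t-w_{t-1}\|_1$. It then rewrites Hedge as Follow-the-Regularized-Leader (FTRL), uses the strong convexity of entropy, and quotes a stability lemma. The lookahead version needs another argument, based on Pinsker's inequality.

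We remove these steps. The textbook analysis of Hedge applies Hoeffding's lemma to the loss vector, but it may equally be applied to any other vector, even one that depends on the new weights. We choose a vector that records both the losses and the positions of the experts along the direction of movement. This gives the following.

- **The main theorem.** One inequality with a one-line proof (Lemma 1) bounds the regret and the switching cost of the meta-algorithm together. We obtain the original bound with $5/4$ in place of $3/2$ (Theorem 4, proved in Section 5.4).
- **Lookahead.** The same inequality gives the bound for lookahead SAder (Theorem 5).
- **The remaining results.** Each competitive ratio takes a few lines (Theorems 1–3). The lower bound follows from a direct argument valid in every dimension (Theorem 6).

Theorem $n$ below implies Theorem $n$ of Zhang et al. (2021). None of their lemmas is used.

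## 2. Related Work

This section reviews earlier analyses and identifies what we borrow.

### 2.1 Smoothed Online Learning

Chen et al. (2018) and Goel et al. (2019) obtained dimension-free competitive ratios under growth conditions, and Lin et al. (2020) analyzed the rule that minimizes the hitting cost alone. Theorems 1–3 are the bounds of Zhang et al. (2021). Our proofs of them condense the original ideas by removing case distinctions and auxiliary parameters. He et al. (2026) have since found the optimal ratio in the setting of Theorem 3, using an algorithm with a second regularizer.

The movement of exponential weights has usually been measured in total variation (Blum and Burch, 2000; Geulen et al., 2010). The proofs closest to ours are those of Zhang et al. (2021) and Zhao et al. (2023). Both split the learner's movement into the movement of the experts and the effect of reweighting. We keep this split and change the treatment of the second part, as Table 1 shows.

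Li and Zhang (2026) note that the extended version of the SAder paper (Zhang et al., 2026) also uses the $\ell_1$ variation of the weights. For strongly convex losses, they replace it by a pairwise decomposition. Other methods change the algorithm. Zhang et al. (2022) use Discounted-Normal-Predictor and lose a factor $\sqrt{\log T}$. Mhaisen and Iosifidis (2024) and Abdullah et al. (2026) treat linearized costs with memory as delayed feedback. We linearize the switching cost only in the analysis.

**Table 1.** Ingredients of the two analyses of SAder.

| Step | Zhang et al. (2021) | This paper |
|---|---|---|
| Regret of Hedge | Quoted bound, based on Hoeffding's lemma | Lemma 1 |
| Movement from reweighting | $\ell_1$ estimate, FTRL form, strong convexity of entropy, quoted stability lemma | The same application of Lemma 1 |
| Lookahead Hedge | Separate lemma, Pinsker's inequality | Lemma 1 |
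| Experts and step sizes | Standard | Standard |

### 2.2 Dynamic Regret

The path-length analysis of OGD is due to Zinkevich (2003). Zhang et al. (2018) combined a geometric grid of step sizes with Hedge (Freund and Schapire, 1997), and proved a matching lower bound by dividing time into blocks. We use all of these ideas.

Combining Jensen's inequality with Hoeffding's lemma is also classical. It underlies the transportation lemma, and through it one proof of Pinsker's inequality (Bobkov and Götze, 1999; Boucheron et al., 2013, Chapter 4). What is new here, to our knowledge, is applying this combination directly to a single vector that carries both costs.

Finally, our lower bound uses the known fact that a switching cost cancels the benefit of lookahead on Lipschitz losses (Blum and Burch, 2000; Andrew et al., 2013; see also Li and Zhang, 2026).

## 3. Competitive Ratio

In this section the learner has lookahead, $u_0=x_0$, and each $f_t$ is nonnegative with minimizer $v_t$. Write $H=\sum_t f_t(x_t)$ and $H^*=\sum_t f_t(u_t)$, and let $M$ and $M^*$ be the total switching costs of the two sequences. An algorithm is $\rho$-competitive if $H+M\le\rho(H^*+M^*)$ for all comparators. Throughout the paper, the minimizers that an algorithm uses are assumed to exist.

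### 3.1 Polyhedral Functions

We call $f_t$ *$\alpha$-polyhedral* if $f_t(x)-f_t(v_t)\ge\alpha\|x-v_t\|$ on $\mathcal X$.

**Theorem 1.** *For $\alpha$-polyhedral functions and switching cost $\|x_t-x_{t-1}\|$, the rule $x_t=v_t$ is $\max(1,2/\alpha)$-competitive.*

### 3.2 Quadratic Growth Functions

We say that $f_t$ has *$\lambda$-quadratic growth* if $f_t(x)-f_t(v_t)\ge\frac\lambda2\|x-v_t\|^2$ on $\mathcal X$. The next two theorems use the switching cost $\frac12\|x_t-x_{t-1}\|^2$.

**Theorem 2.** *Under $\lambda$-quadratic growth, the rule $x_t=v_t$ is $(1+4/\lambda)$-competitive.*

**Theorem 3.** *Suppose also that $\mathcal X$ and every $f_t$ are convex, and let $\gamma=\lambda/(\lambda+\sqrt\lambda)$. Then the rule*

$$
x_t=\operatorname*{argmin}_{x\in\mathcal X}\Big(f_t(x)+\frac\gamma2\|x-x_{t-1}\|^2\Big)
$$

*is $(1+2/\sqrt\lambda)$-competitive.*

## 4. Dynamic Regret with Switching Cost

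We work under the following assumptions.

**Assumption 1.** The set $\mathcal X$ is closed and convex, and each $f_t$ is convex on it.

**Assumption 2.** $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$.

**Assumption 3.** The set $\mathcal X$ has diameter at most $D$ and contains the initial point $x_0=0$.

The condition $0\in\mathcal X$ is implicit in Zhang et al. (2021). Without it, the first move could be arbitrarily long.

Both algorithms below use $N=\lceil\frac12\log_2(1+2T)\rceil+1$ experts. Expert $i$ has $x_0^i=0$, and its prior weight and step size are

$$
\pi_i=\frac{1+1/N}{i(i+1)},\qquad \eta_i=\frac{2^{i-1}D}{\sqrt{cT}},
$$

where $c$ depends on the setting. The $\pi_i$ sum to one. Given the comparators, define

$$
A=D^2+2DP_T,\qquad k=\Big\lfloor\frac12\log_2\Big(1+\frac{2P_T}{D}\Big)\Big\rfloor+1 .
$$

Since $P_T\le TD$, we have $1\le k\le N$.

### 4.1 The Standard Setting

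**SAder.** Set $c=G^2+2G$, $\beta=\frac{2}{(2G+1)D}\sqrt{\frac{2}{5T}}$ and $w_1=\pi$, and choose any $x_1^i\in\mathcal X$. In round $t$:

1. Play $x_t=\sum_i w_t^ix_t^i$, and observe $g_t=\nabla f_t(x_t)$.
2. Set $\ell_t^i=\langle g_t,x_t^i-x_t\rangle+\|x_t^i-x_{t-1}^i\|$ and $w_{t+1}^i\propto w_t^ie^{-\beta\ell_t^i}$.
3. Let $x_{t+1}^i$ be the Euclidean projection of $x_t^i-\eta_ig_t$ onto $\mathcal X$.

**Theorem 4.** *Under Assumptions 1–3, for all $u_0,\dots,u_T\in\mathcal X$, SAder satisfies*

$$
\mathcal R_T\le\frac54\sqrt{T(G^2+2G)(D^2+2DP_T)}+(2G+1)D\sqrt{\frac{5T}{8}}\,\big[1+2\ln(k+1)\big].
$$

**Remark:** The original statement has $3/2$ in place of $5/4$ and is otherwise the same. Since $\ln(k+1)\le 2^{k-1}\le\sqrt{1+2P_T/D}$, the bound is $O(\sqrt{T(1+P_T)})$.

### 4.2 The Lookahead Setting

**Lookahead SAder.** Set $c=1$, $\beta=\frac1D\sqrt{\frac2T}$ and $w_0=\pi$. In round $t$, after observing $f_t$:

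1. Let $x_t^i$ minimize $f_t(x)+\frac1{2\eta_i}\|x-x_{t-1}^i\|^2$ over $\mathcal X$.
2. Set $\ell_t^i=h_t(x_t^i)+\|x_t^i-x_{t-1}^i\|$ and $w_t^i\propto w_{t-1}^ie^{-\beta\ell_t^i}$.
3. Play $x_t=\sum_iw_t^ix_t^i$.

Zhang et al. (2021) take $h_t(x)=\langle\nabla f_t(x_t),x-x_t\rangle$. This makes Steps 2 and 3 a system of equations, and we allow any solution. Zhang et al. (2026) remove the circularity by using the experts' actual costs. That corresponds to $h_t(x)=f_t(x)-f_t(x_t)$, since the constant $f_t(x_t)$ does not affect the weights.

**Theorem 5.** *Under Assumptions 1 and 3, with either choice of $h_t$ and for all $u_0,\dots,u_T\in\mathcal X$, lookahead SAder satisfies*

$$
\mathcal R_T\le\frac54\sqrt{T(D^2+2DP_T)}+D\sqrt{\frac T2}\,\Big[\frac14+2\ln(k+1)\Big].
$$

**Remark:** The original constants are $3/2$ and $1$ in place of $5/4$ and $1/4$.

**Theorem 6.** *Let $\mathcal X$ be compact and convex with diameter $D>0$, and let $\tau\in[0,TD]$. For every algorithm with lookahead, there are affine functions $f_t$ with $\|\nabla f_t\|=1$ and comparators with $P_T\le\tau$ such that*

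$$
\mathcal R_T-P_T\ge\frac1{101}\sqrt{T(D^2+D\tau)}.
$$

*For a randomized algorithm, the bound holds in expectation.*

**Remark:** The original proof quotes a construction of Argue et al. (2020) in dimension as large as $T$. Theorem 6 holds already on an interval.

## 5. Analysis

We use two textbook facts, both proved in Appendix A. The first is Hoeffding's lemma. If $w$ is a probability vector and the entries of $a$ lie in an interval of length $R$, then

$$
\sum_iw^ie^{\beta a^i}\le e^{\beta\langle w,a\rangle+\beta^2R^2/8}.\tag{1}
$$

The second concerns a proximal step. If $f$ and $\mathcal X$ are convex and $x^+$ minimizes $f(\cdot)+\frac1{2\eta}\|\cdot-x\|^2$ over $\mathcal X$, then for all $u\in\mathcal X$,

$$
2\eta\big(f(x^+)-f(u)\big)+\|x^+-x\|^2\le\|x-u\|^2-\|x^+-u\|^2.\tag{2}
$$

In Sections 5.1–5.3, write $b_t=\|u_t-u_{t-1}\|$ and $\delta_t=\|x_t-u_t\|$, so that $\delta_0=0$.

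### 5.1 Proof of Theorem 1

We have $\|x_t-x_{t-1}\|\le b_t+\delta_t+\delta_{t-1}$ and $0\le\alpha\sum_t\delta_t\le H^*-H$. With $\rho=\max(1,2/\alpha)$, summing gives $M\le\rho(M^*+H^*-H)$. Add $H\le\rho H$. ∎

### 5.2 Proof of Theorem 2

Let $\rho=1+4/\lambda$. By Cauchy–Schwarz,

$$
\|x_t-x_{t-1}\|^2\le(b_t+\delta_t+\delta_{t-1})^2\le\rho\Big(b_t^2+\frac\lambda2\delta_t^2+\frac\lambda2\delta_{t-1}^2\Big).
$$

Since $\frac\lambda2\sum_t\delta_t^2\le H^*-H$, summing gives $M\le\rho(M^*+H^*-H)$. Add $H\le\rho H$. ∎

### 5.3 Proof of Theorem 3

Let $s=1/\sqrt\lambda$, so that $1/\gamma=1+s$. Apply (2) with $\eta=1+s$, use $\|x_{t-1}-u_t\|\le\delta_{t-1}+b_t$, and sum over $t$:

$$
(1+s)(H-H^*)+M\le\frac12\sum_t\big((\delta_{t-1}+b_t)^2-\delta_t^2\big)\le M^*+\sum_tb_t\delta_{t-1}.
$$

Quadratic growth and $f_t(v_t)\ge0$ give

$$
\delta_t^2\le2\|x_t-v_t\|^2+2\|u_t-v_t\|^2\le4s^2\big(f_t(x_t)+f_t(u_t)\big).
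$$

Since $b_t\delta_{t-1}\le sb_t^2+\delta_{t-1}^2/(4s)$, we get $\sum_tb_t\delta_{t-1}\le2sM^*+s(H+H^*)$. Substituting yields $H+M\le(1+2s)(H^*+M^*)$. ∎

### 5.4 Proof of Theorem 4

The following lemma is all that we need to know about Hedge.

**Lemma 1.** *Let $w$ be a probability vector with positive entries, let $\beta>0$ and $\ell\in\mathbb R^N$, and let $\tilde w^i=w^ie^{-\beta\ell^i}/Z$, where $Z$ normalizes $\tilde w$. For every index $k$ and every $a\in\mathbb R^N$ whose entries lie in an interval of length $R$,*

$$
\langle\tilde w,\ell+a\rangle-\langle w,a\rangle\le\ell^k+\frac1\beta\ln\frac{\tilde w^k}{w^k}+\frac{\beta R^2}8.\tag{3}
$$

*Proof.* By Jensen's inequality and (1),

$$
Ze^{\beta\langle\tilde w,\ell+a\rangle}\le Z\sum_i\tilde w^ie^{\beta(\ell^i+a^i)}=\sum_iw^ie^{\beta a^i}\le e^{\beta\langle w,a\rangle+\beta^2R^2/8}.
$$

Take logarithms and use $-\ln Z=\beta\ell^k+\ln(\tilde w^k/w^k)$. ∎

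The choice $a=-\ell$ gives the usual one-step regret bound. Because the update does not involve $a$, we are free to choose $a$ after seeing $\tilde w$.

**The meta-algorithm.** Let $y_t=\sum_iw_t^ix_{t-1}^i$. The learner's path can be routed through the points $x_0=y_1,x_1,y_2,x_2,\dots$ The step from $y_t$ to $x_t$ moves the experts, and the step from $x_t$ to $y_{t+1}$ changes the weights. Since $\sum_iw_t^i\langle g_t,x_t^i-x_t\rangle=0$,

$$
\|x_t-y_t\|\le\sum_iw_t^i\|x_t^i-x_{t-1}^i\|=\langle w_t,\ell_t\rangle.
$$

Choose a unit vector $\nu$ with $\langle\nu,y_{t+1}-x_t\rangle=\|y_{t+1}-x_t\|$, and apply Lemma 1 to the update $w_t\mapsto w_{t+1}$ with

$$
a^i=\langle\nu,x_t^i\rangle-\ell_t^i.
$$

Up to a constant, $a^i$ equals $\langle\nu-g_t,x_t^i\rangle-\|x_t^i-x_{t-1}^i\|$, so we may take $R=(G+1)D+D$. The left side of (3) equals $\langle\nu,y_{t+1}-x_t\rangle+\langle w_t,\ell_t\rangle$. Hence both steps are paid for at once:

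$$
\|x_t-y_t\|+\|y_{t+1}-x_t\|\le\ell_t^k+\frac1\beta\ln\frac{w_{t+1}^k}{w_t^k}+\frac{\beta(G+2)^2D^2}8.
$$

Sum over $t$. The left sides add up to at least $\sum_t\|x_t-x_{t-1}\|$, and the logarithms to at most $\ln(1/\pi_k)$. The last terms add up to $\frac{(G+2)^2}{5\beta(2G+1)^2}\le\frac4{5\beta}$. Now add $f_t(x_t)-f_t(u_t)\le\langle g_t,x_t-u_t\rangle$ for each $t$. Writing $z_t=x_t^k$, we obtain

$$
\mathcal R_T\le\sum_{t=1}^T\big(\langle g_t,z_t-u_t\rangle+\|z_t-z_{t-1}\|\big)+\frac1\beta\Big(\frac45+\ln\frac1{\pi_k}\Big).\tag{4}
$$

**The expert.** For $p\in\mathcal X$, the function $\|p-\cdot\|^2$ is $2D$-Lipschitz on $\mathcal X$. So any $p_0,\dots,p_T\in\mathcal X$ satisfy

$$
\sum_{t=1}^T\big(\|p_{t-1}-u_t\|^2-\|p_t-u_t\|^2\big)\le\|p_0-u_0\|^2+2DP_T\le A.\tag{5}
$$

Projection is nonexpansive, so $\|z_{t+1}-z_t\|\le\eta_kG$ for $t\ge1$, and

$$
2\eta_k\langle g_t,z_t-u_t\rangle\le\|z_t-u_t\|^2-\|z_{t+1}-u_t\|^2+\eta_k^2G^2.
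$$

By (5) with $p_t=z_{t+1}$, the sum in (4) is at most $\frac A{2\eta_k}+\frac{\eta_kcT}2+\|z_1\|$.

**The step size.** The definition of $k$ says that $\eta_k=\theta\sqrt{A/(cT)}$ for some $\theta\in(\frac12,1]$. Therefore

$$
\frac A{2\eta_k}+\frac{\eta_kcT}2=\frac{\theta^{-1}+\theta}2\sqrt{cTA}\le\frac54\sqrt{cTA},\tag{6}
$$

and (4) becomes

$$
\mathcal R_T\le\frac54\sqrt{cTA}+\frac1\beta\Big(\frac45+\ln\frac1{\pi_k}\Big)+\|z_1\|.\tag{7}
$$

We have $1/\pi_k\le(k+1)^2$ and $1/\beta=(2G+1)D\sqrt{5T/8}$. This proves the theorem when the experts start at the origin. For other starting points, Appendix B checks that the term $\|z_1\|\le D$ also fits within the stated constants. ∎

### 5.5 Proof of Theorem 5

With either definition, $h_t$ is convex, $h_t(x_t)=0$, and $h_t\le f_t-f_t(x_t)$. Choose a unit vector $\nu$ with $\langle\nu,x_t-x_{t-1}\rangle=\|x_t-x_{t-1}\|$. Apply Lemma 1 to $w_{t-1}\mapsto w_t$ with $a^i=\langle\nu,x_{t-1}^i\rangle$ and $R=D$.

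Since $\ell_t^i+a^i\ge h_t(x_t^i)+\langle\nu,x_t^i\rangle$, the left side of (3) is at least $h_t(x_t)+\langle\nu,x_t-x_{t-1}\rangle=\|x_t-x_{t-1}\|$. With $z_t=x_t^k$ and $r_t=\|z_t-z_{t-1}\|$, this gives

$$
f_t(x_t)+\|x_t-x_{t-1}\|\le f_t(z_t)+r_t+\frac1\beta\ln\frac{w_t^k}{w_{t-1}^k}+\frac{\beta D^2}8.
$$

By (2) and $r_t-r_t^2/(2\eta_k)\le\eta_k/2$,

$$
f_t(z_t)+r_t-f_t(u_t)\le\frac{\|z_{t-1}-u_t\|^2-\|z_t-u_t\|^2}{2\eta_k}+\frac{\eta_k}2.
$$

Add these inequalities, sum over $t$, and use (5) and (6) with $c=1$. Since $\beta TD^2/8=1/(4\beta)$,

$$
\mathcal R_T\le\frac54\sqrt{TA}+\frac1\beta\Big(\frac14+\ln\frac1{\pi_k}\Big).
$$

Substituting $1/\beta=D\sqrt{T/2}$ and $1/\pi_k\le(k+1)^2$ finishes the proof. ∎

### 5.6 Proof of Theorem 6

Take $p,q\in\mathcal X$ at distance $D$. For independent uniform signs $\sigma_t$, let

$$
f_t(x)=\sigma_t\Big\langle\frac{p-q}D,\;x-\frac{p+q}2\Big\rangle.
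$$

Then $f_t(x_t)+\|x_t-x_{t-1}\|\ge f_t(x_{t-1})$. The right side has mean zero because $x_{t-1}$ is independent of $\sigma_t$. So the learner's expected total cost is nonnegative.

Let $J=1+\lfloor\tau/(100D)\rfloor\le T$, and divide the rounds into $J$ consecutive blocks, each of length at least $\lfloor T/J\rfloor\ge T/(2J)$. On each block let the comparator be the better of $p$ and $q$, and set $u_0=u_1$. Then $P_T\le(J-1)D\le\tau$.

On a block of length $n$ whose signs sum to $S$, the comparator's hitting cost is $-D|S|/2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{n/3}$. Thus

$$
\mathbb E[\mathcal R_T-P_T]\ge D\sqrt{\frac{TJ}{24}}-(J-1)D\ge\frac D{10}\sqrt{TJ},
$$

where the last step uses $(J-1)^2\le TJ/100$. Finally, $101J\ge1+\tau/D$, and some choice of signs attains at least the mean. ∎

## 6. Conclusion and Future Work

The optimal bound for SAder needs no stability theory for Hedge. One application of Hoeffding's lemma per round controls the hitting and switching costs together, with or without lookahead. Two questions remain.

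1. Lemma 1 uses only the range of $a$. Could a version based on variance shorten the analysis of strongly convex losses by Li and Zhang (2026)?
2. Does the argument extend to switching costs whose weight changes from round to round, with the optimal dependence on those weights?

## Appendix A. Proofs of (1) and (2)

For (1), let $\phi(s)=\ln\sum_iw^ie^{sa^i}$. Then $\phi(0)=0$ and $\phi'(0)=\langle w,a\rangle$. Also, $\phi''(s)$ is the variance of $a^i$ under weights proportional to $w^ie^{sa^i}$. Every entry is within $R/2$ of the midpoint of the interval, so this variance is at most $R^2/4$. Taylor's theorem gives (1).

For (2), let $F$ be the objective that $x^+$ minimizes. For $0<\epsilon<1$,

$$
F(x^+)\le F\big((1-\epsilon)x^++\epsilon u\big)\le(1-\epsilon)F(x^+)+\epsilon F(u)-\frac{\epsilon(1-\epsilon)}{2\eta}\|x^+-u\|^2.
$$

Subtract $F(x^+)$, divide by $\epsilon$, and let $\epsilon\to0$.

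## Appendix B. Arbitrary Starting Points in Theorem 4

Suppose $T\le3$. Each round contributes at most $(G+1)D$ to $\mathcal R_T$, so $\mathcal R_T\le(2G+1)D\sqrt{3T}$. This suffices because $\sqrt3<\sqrt{5/8}\,(1+2\ln2)$.

Suppose $T\ge4$. Then $1+2T\le4^{T-2}$, so $N+1\le T$. Using $k\le N$ and the AM–GM inequality,

$$
\ln\big((k+1)^2\pi_k\big)\ge2\ln\Big(1+\frac1N\Big)\ge\frac2{N+1}\ge\frac2T,\qquad \beta\|z_1\|\le\sqrt{\frac8{5T}}\le\frac15+\frac2T.
$$

Hence $\frac45+\ln\frac1{\pi_k}+\beta\|z_1\|\le1+2\ln(k+1)$, and (7) gives Theorem 4.
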